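\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}[2]{\mathcal{Q}_{#1\leftarrow #2}}
\newcommand{\Lip}[2]{\mathcal{L}_{#1\leftarrow #2}}

\title{A short proof of linear convergence\\ for relocated fixed-point iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Atenas, Simi and Tam that relocated fixed-point iterations converge $R$-linearly under a linear error bound. The proof bounds the length of a single step and sums a geometric series. It does not use the weak convergence theory on which the original proof rests. It also shows that one hypothesis of the theorem, joint continuity of the algorithmic operator in the point and the stepsize, can be omitted.
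\end{abstract}

\section{Introduction}

A splitting algorithm typically repeats the update $x_{n+1}=T_\gamma x_n$, where $T_\gamma$ is an operator on a real Hilbert space $\Hi$ and $\gamma>0$ is a stepsize. Since a good stepsize is seldom known beforehand, one would like to adjust it during the run. The difficulty is that changing $\gamma$ may move the fixed points of $T_\gamma$.

For instance, the \emph{Douglas--Rachford} method \cite{LM} seeks a zero of the sum of two maximally monotone operators $A_1$ and $A_2$ by iterating
\[
T_\gamma=\Id-J_{\gamma A_1}+J_{\gamma A_2}(2J_{\gamma A_1}-\Id),
\quad\text{where } J_{\gamma A}:=(\Id+\gamma A)^{-1}.
\]
Here two stepsizes may have no fixed point in common \cite[Remark~4.13]{ABDT}. Atenas, Bauschke, Dao and Tam \cite{ABDT} therefore follow each step by a \emph{fixed-point relocator} $\Q{\delta}{\gamma}$, which carries $\Fix T_\gamma$ onto $\Fix T_\delta$. The result is the \emph{relocated fixed-point iteration}
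\begin{equation}\label{eq:iteration}
x_{n+1}:=\Q{\gamma_{n+1}}{\gamma_n}T_{\gamma_n}x_n\quad\forall n\in\N.
\end{equation}
This scheme includes the non-stationary Douglas--Rachford method of Lorenz and Tran-Dinh \cite{LT}. Its weak convergence was proved in \cite[Theorem~4.5]{ABDT} and extended to conically averaged operators in \cite{ADT}.

Atenas, Simi and Tam \cite[Theorem~3.7]{AST} showed that \eqref{eq:iteration} converges $R$-linearly when the stepsizes do and the operators satisfy a uniform error bound. Theirs is the only proof we know of. It obtains boundedness and a candidate limit from the weak convergence theorem, which depends on the Robbins--Siegmund lemma, Opial sequences and a parametric demiclosedness principle. It then uses a lemma on orbits of fixed points and shows that $\dist(x_n,\Fix T_{\gamma_n})$ decays geometrically. Finally, for every $n$, it starts a new orbit at the fixed point nearest to $x_n$ and compares that orbit with all later iterates, in order to estimate $\|x_{n+m}-x_n\|$ uniformly in $m$.

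When the fixed-point set does not move, the literature offers two ways to pass from decay of the distance to convergence of the iterates. The first is through \emph{Fej\'er monotonicity} \cite[Theorem~5.12]{BC}, as in the work of Bauschke, Noll and Phan \cite{BNP} on boundedly linearly regular operators; see Cegielski, Reich and Zalas \cite{CRZ} for sequences of operators with a common fixed point. The family of orbits in \cite{AST} serves as a substitute for this property, which \eqref{eq:iteration} lacks in general. The second way is to sum the step lengths. Luke, Teboulle and Thao \cite[Proposition~3.6]{LTT} argue in this way for a single, possibly expansive, operator, in the framework of Luke, Thao and Tam \cite{LThT}.

In this paper, we show that the second way works for \eqref{eq:iteration}. Let $p_n$ be the point of $\Fix T_{\gamma_n}$ nearest to $x_n$, and consider the four points
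\[
x_n,\qquad p_n,\qquad \Q{\gamma_{n+1}}{\gamma_n}p_n,\qquad x_{n+1}.
\]
The first and last gaps in this list are at most a constant times $\dist(x_n,\Fix T_{\gamma_n})$, and the middle gap is at most a constant times $|\gamma_{n+1}-\gamma_n|$. The steps are thus geometrically small, which gives the limit and the rate at once. Neither weak convergence nor the family of orbits is needed. We retain two elementary estimates from earlier work and prove both in full: boundedness by comparison with one orbit of fixed points, which comes from \cite{ABDT}, and the standard contraction of the distance, whose relocated form comes from \cite{AST}.

Section~\ref{s:prelim} fixes the notation and recalls fixed-point relocators. Section~\ref{s:main} proves the theorem and records some by-products of the proof, including the case of contractions. Section~\ref{s:conclusion} concludes.

\section{Preliminaries}\label{s:prelim}

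We work in a real Hilbert space $\Hi$ with norm $\|\cdot\|$, and $\Gamma$ is always a nonempty subset of $\mathbb{R}_{++}:=(0,+\infty)$. For $T\colon\Hi\to\Hi$, put $\Fix T:=\{x\in\Hi:Tx=x\}$. We call $T$ \emph{nonexpansive} if it is $1$-Lipschitz, and a \emph{$\beta$-contraction} if it is $\beta$-Lipschitz with $0\le\beta<1$. For $\alpha\in(0,1)$, we call $T$ \emph{$\alpha$-averaged} if
\[
\|Tx-Ty\|^2\le\|x-y\|^2-\frac{1-\alpha}{\alpha}\|(x-Tx)-(y-Ty)\|^2\quad\forall x,y\in\Hi.
\]
In particular, averaged operators are nonexpansive.

We use two textbook facts without proof. The fixed-point set of a nonexpansive operator on $\Hi$ is closed and convex \cite[Corollary~4.24]{BC}. If $C\subseteq\Hi$ is nonempty, closed and convex, then for every $x\in\Hi$ the infimum $\dist(x,C):=\inf_{y\in C}\|x-y\|$ is attained at a unique point $P_Cx\in C$ \cite[Theorem~3.16]{BC}.

\begin{definition}[{Fixed-point relocator \cite[Definition~4.1]{ABDT}}]\label{d:relocator}
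Consider operators $(T_\gamma)_{\gamma\in\Gamma}$ on $\Hi$. Operators $(\Q{\delta}{\gamma})_{\delta,\gamma\in\Gamma}$ on $\Hi$ are \emph{fixed-point relocators} for this family, with Lipschitz constants $\Lip{\delta}{\gamma}\in[1,+\infty)$, if for all $\gamma,\delta,\epsilon\in\Gamma$:
\begin{enumerate}[(i)]
\item $\Q{\delta}{\gamma}$ maps $\Fix T_\gamma$ bijectively onto $\Fix T_\delta$;
\item for each $x\in\Fix T_\gamma$, the map $\eta\mapsto\Q{\eta}{\gamma}x$ is continuous on $\Gamma$;
\item $\Q{\epsilon}{\delta}\Q{\delta}{\gamma}=\Q{\epsilon}{\gamma}$ on $\Fix T_\gamma$;
\item $\Q{\delta}{\gamma}$ is $\Lip{\delta}{\gamma}$-Lipschitz on $\Hi$.
\end{enumerate}
\end{definition}

On $\Fix T_\gamma$, the self-map $\Q{\gamma}{\gamma}$ is injective by (i) and idempotent by (iii). Hence, as noted in \cite[Remark~4.3]{ABDT},
\begin{equation}\label{eq:identity}
\Q{\gamma}{\gamma}x=x\quad\forall x\in\Fix T_\gamma.
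\end{equation}

For nonnegative sequences, $a_n=O(b_n)$ means that $a_n\le Cb_n$ for some constant $C$ and all $n\in\N$. A sequence $(x_n)_{n\in\N}$ converges \emph{$R$-linearly} to $x$ if $\|x_n-x\|=O(\rho^n)$ for some $\rho\in(0,1)$.

\section{Linear convergence of relocated fixed-point iterations}\label{s:main}

We first recall the two quantitative hypotheses of \cite{AST}. One is an error bound for the operators. The other limits how far a relocator can move a fixed point.

\begin{definition}[{Uniform bounded linear regularity \cite[Definition~3.1]{AST}}]\label{d:regular}
Operators $(T_\gamma)_{\gamma\in\Gamma}$ on $\Hi$ are \emph{uniformly boundedly linearly regular} if each nonempty bounded set $S\subseteq\Hi$ admits a constant $\kappa>0$ with
\[
\dist(x,\Fix T_\gamma)\le\kappa\|x-T_\gamma x\|\quad\forall x\in S,\ \forall\gamma\in\Gamma.
\]
\end{definition}

\begin{assumption}[{\cite[Assumption~3.4]{AST}}]\label{a:relocator}
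Each bounded set $S\subseteq\{(x,\gamma):\gamma\in\Gamma,\ x\in\Fix T_\gamma\}$ admits a constant $L>0$ with
\[
\|\Q{\delta}{\gamma}x-\Q{\gamma}{\gamma}x\|\le L|\delta-\gamma|\quad\forall(x,\gamma)\in S,\ \forall\delta\in\Gamma.
\]
\end{assumption}

The next statement is \cite[Theorem~3.7]{AST}, except that we do not assume continuity of $(x,\gamma)\mapsto T_\gamma x$.

\begin{theorem}[Linear convergence under an error bound]\label{t:main}
Let the operators $(T_\gamma)_{\gamma\in\Gamma}$ on $\Hi$ be $\alpha$-averaged and uniformly boundedly linearly regular, and let each have a fixed point. Let $(\Q{\delta}{\gamma})_{\delta,\gamma\in\Gamma}$ be fixed-point relocators for them that have Lipschitz constants $\Lip{\delta}{\gamma}\ge1$ and satisfy Assumption~\ref{a:relocator}. Suppose that the stepsizes $(\gamma_n)_{n\in\N}\subseteq\Gamma$ converge $R$-linearly to $\gamma^*\in\Gamma$ and that $\sum_{n\in\N}(\Lip{\gamma_{n+1}}{\gamma_n}-1)<+\infty$. Then, for every $x_0\in\Hi$, the iterates \eqref{eq:iteration} have the following properties.
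\begin{enumerate}[(i)]
\item The distances $\dist(x_n,\Fix T_{\gamma_n})$ tend to zero $R$-linearly.
\item There is a point $x\in\Fix T_{\gamma^*}$ to which both $(x_n)_{n\in\N}$ and $(T_{\gamma_n}x_n)_{n\in\N}$ converge $R$-linearly.
\end{enumerate}
\end{theorem}

\begin{proof}
Abbreviate
\[
T_n:=T_{\gamma_n},\quad Q_n:=\Q{\gamma_{n+1}}{\gamma_n},\quad \ell_n:=\Lip{\gamma_{n+1}}{\gamma_n},\quad p_n:=P_{\Fix T_n}x_n,\quad d_n:=\|x_n-p_n\|,
\]
and put $M:=\prod_n\ell_n\le\exp\sum_n(\ell_n-1)<+\infty$.

Pick $c\in\Fix T_{\gamma^*}$ and let $c_n:=\Q{\gamma_n}{\gamma^*}c$. By Definition~\ref{d:relocator}(i)--(iii), respectively, $T_nc_n=c_n$, the sequence $(c_n)$ converges, and $Q_nc_n=c_{n+1}$. Thus the $\ell_n$-Lipschitz map $Q_nT_n$ sends $x_n$ to $x_{n+1}$ and $c_n$ to $c_{n+1}$. It follows that $\|x_n-c_n\|\le M\|x_0-c_0\|$, so $(x_n)$ is bounded. Definition~\ref{d:regular} now provides $\kappa>0$ with $d_n\le\kappa\|x_n-T_nx_n\|$ for all $n$. Choose $\rho\in(0,1)$ so close to $1$ that
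\begin{equation}\label{eq:rho}
\rho^2\ge1-\frac{1-\alpha}{\alpha\kappa^2}\qquad\text{and}\qquad|\gamma_n-\gamma^*|=O(\rho^n).
\end{equation}

(i) Averagedness, applied to $x_n$ and $p_n=T_np_n$, gives
\begin{equation}\label{eq:contract}
\|T_nx_n-p_n\|^2\le d_n^2-\frac{1-\alpha}{\alpha}\|x_n-T_nx_n\|^2\le\rho^2d_n^2.
\end{equation}
Since $Q_np_n\in\Fix T_{n+1}$ and $Q_n$ is $\ell_n$-Lipschitz, we obtain
\begin{equation}\label{eq:next}
d_{n+1}\le\|x_{n+1}-Q_np_n\|\le\ell_n\rho\,d_n.
\end{equation}
Hence $d_n\le Md_0\rho^n$.

(ii) The sequence $(p_n,\gamma_n)$ is bounded, because $(x_n)$, $(d_n)$ and $(\gamma_n)$ are. By Assumption~\ref{a:relocator} and \eqref{eq:identity}, there is $L>0$ with
\begin{equation}\label{eq:move}
\|\Q{\delta}{\gamma_n}p_n-p_n\|\le L|\delta-\gamma_n|\quad\forall\delta\in\Gamma,\ \forall n\in\N.
\end{equation}
Using \eqref{eq:next}, and \eqref{eq:move} with $\delta=\gamma_{n+1}$, we bound the length of one step:
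\begin{equation}\label{eq:step}
\begin{aligned}
\|x_{n+1}-x_n\|&\le\|x_{n+1}-Q_np_n\|+\|Q_np_n-p_n\|+\|p_n-x_n\|\\
&\le Md_n+L|\gamma_{n+1}-\gamma_n|+d_n=O(\rho^n).
\end{aligned}
\end{equation}
The step lengths are summable, so $(x_n)$ has a limit $x$, and $\|x_n-x\|\le\sum_{k\ge n}\|x_{k+1}-x_k\|=O(\rho^n)$. By (i), \eqref{eq:contract} and \eqref{eq:move}, respectively, the points $x_n$, $T_nx_n$ and $\Q{\gamma^*}{\gamma_n}p_n$ lie within $O(\rho^n)$ of $p_n$. All three therefore lie within $O(\rho^n)$ of $x$. The third belongs to the closed set $\Fix T_{\gamma^*}$ for every $n$, so $x\in\Fix T_{\gamma^*}$.
\end{proof}

The rest of this section collects by-products of the argument. None of them is needed for Theorem~\ref{t:main}.

\begin{remark}[The composition law can be dropped]\label{r:composition}
The Cauchy estimate in \cite{AST} is built on Definition~\ref{d:relocator}(iii), whereas \eqref{eq:step} involves only one relocation. In fact, Theorem~\ref{t:main} remains true if Definition~\ref{d:relocator}(i)--(iii) is weakened to \eqref{eq:identity} and the inclusions $\Q{\delta}{\gamma}(\Fix T_\gamma)\subseteq\Fix T_\delta$.

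Only the boundedness of $(x_n)$ has to be checked again. Assumption~\ref{a:relocator}, applied first to $\{(c,\gamma^*)\}$ and then to $\{(c_n,\gamma_n):n\in\N\}$, gives
\[
\|c_n-c\|=O(|\gamma_n-\gamma^*|)\quad\text{and}\quad\|Q_nc_n-c_n\|=O(|\gamma_{n+1}-\gamma_n|).
\]
So the numbers $e_n:=\|Q_nc_n-c_{n+1}\|$ are summable. From $\|x_{n+1}-c_{n+1}\|\le\ell_n\|x_n-c_n\|+e_n$, we conclude that $\|x_n-c_n\|\le M(\|x_0-c_0\|+\sum_ke_k)$.
\end{remark}

\begin{remark}[Stepsizes without a rate]
It is observed in \cite[Remark~3.8]{AST} that strong convergence persists if $R$-linear convergence of the stepsizes is weakened to $\gamma_n\to\gamma^*$. To recover this, we sum the steps of $u_n:=\Q{\gamma^*}{\gamma_n}p_n\in\Fix T_{\gamma^*}$ instead.

Impose only the first condition in \eqref{eq:rho}. The proof above is unchanged up to and including \eqref{eq:move}. For $m>n$, the operator $\Q{\gamma_m}{\gamma_n}$ equals $Q_{m-1}\cdots Q_n$ on $\Fix T_n$, so it is $M$-Lipschitz there. Letting $m\to\infty$ and using Definition~\ref{d:relocator}(ii), we see that the same holds for $\Q{\gamma^*}{\gamma_n}$. Since $u_n=\Q{\gamma^*}{\gamma_{n+1}}Q_np_n$, it follows from \eqref{eq:next} that
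\[
\|u_{n+1}-u_n\|\le M\|p_{n+1}-Q_np_n\|\le M\bigl(d_{n+1}+\|x_{n+1}-Q_np_n\|\bigr)=O(\rho^n).
\]
Hence $\|u_n-x\|=O(\rho^n)$ for some $x\in\Fix T_{\gamma^*}$. By (i), \eqref{eq:contract} and \eqref{eq:move}, both $\|x_n-x\|$ and $\|T_nx_n-x\|$ are $O(\rho^n+|\gamma_n-\gamma^*|)$.
\end{remark}

For contractions, the proof yields \cite[Corollary~3.9]{AST} with an explicit rate.

\begin{corollary}[Linear convergence for contractions]\label{c:contraction}
In Theorem~\ref{t:main}, replace averagedness and regularity by the hypothesis that every $T_\gamma$ is a $\beta$-contraction. Let $r\in(0,1)$ satisfy $|\gamma_n-\gamma^*|=O(r^n)$. Then both conclusions hold, with errors $O(\rho^n)$ for $\rho:=\max\{\beta,r\}$.
\end{corollary}

\begin{proof}
Averagedness and regularity served only to give nonexpansiveness and the inequality $\|T_nx_n-p_n\|\le\rho d_n$. A $\beta$-contraction has both properties, since $T_np_n=p_n$ and $\beta\le\rho<1$.
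\end{proof}

\begin{remark}
The rate in Corollary~\ref{c:contraction} cannot be improved. On $\Hi=\mathbb{R}$, take the operators $T_\gamma x=\gamma+\beta(x-\gamma)$ from \cite[Remark~3.10]{AST}, and equip them with the relocators $\Q{\delta}{\gamma}x=x+\delta-\gamma$. Then $x_{n+1}-\gamma_{n+1}=\beta(x_n-\gamma_n)$. For $\gamma_n=1+r^n$ and $x_0=3$, this gives $x_n-1=\beta^n+r^n$.
\end{remark}

\section{Conclusion}\label{s:conclusion}

Once the distance to the current fixed-point set is known to contract, linear convergence of a relocated fixed-point iteration follows from the single triangle inequality \eqref{eq:step}. Theorem~\ref{t:main} and Corollary~\ref{c:contraction} can replace their counterparts in the analysis of the relocated Douglas--Rachford and Malitsky--Tam algorithms in \cite[Sections~4 and~5]{AST}, and joint continuity of the algorithmic operator then need not be verified. In view of Remark~\ref{r:composition}, it would be interesting to find splitting methods with inexpensive relocators that do not obey the composition law.

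\end{document}
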